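# Min-Degree Bias Beyond Boolean Inputs and Its Implications for the Degree Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

On sparse Boolean targets, a random feature model extends its training data to unseen inputs by the interpolator of minimal degree. Pushkin, Berthier and Abbe (2024) found that this fails for integer and real inputs. They left the correct limit open and conjectured that the learned degree can exceed the minimal one by an arbitrary amount. We determine the limit for every polynomial activation and every non-Boolean real alphabet. It is a *min-degree interpolator with respect to a lifted dictionary*, built from the relevant coordinates and the empirical cumulants of the input. We then prove the conjecture in sharp form. If the activation has degree $p$ and nonzero coefficients, and the minimal degree is $p_*\le p$, the learned degree is at most $\lfloor(p+p_*)/2\rfloor$, and this bound is attained for every pair $(p,p_*)$. Moreover, almost every activation of degree $p$ extends a constant target to a polynomial of degree asymptotic to $\sqrt p$. On symmetric alphabets, the characterization also covers non-polynomial activations whenever the data can be interpolated with norm polynomial in the dimension.

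## 1. Introduction

Training data for arithmetic and logic usually omit entire regions of the input space, and the predictions in those regions are decided by inductive bias. *Generalization on the unseen* (GOTU) isolates this effect: the learner fits all inputs in a seen domain and is evaluated outside it. For targets depending on a bounded number of coordinates of $\{\pm1\}^d$, Abbe et al. (2024) prove that sufficiently expressive random feature models converge to the min-degree interpolator as $d\to\infty$.

Arithmetic data, however, use larger alphabets. Example 1 shows that the Boolean rule then fails on the simplest possible task.

**Example 1** (Pushkin et al., 2024). Let the inputs be real, let the target be the constant $1$, and freeze $x_1=1$ during training. With activation $(1+y)^2$, the model provably converges to $\frac35+\frac25x_1$. With activation $(1+y)^4$, experiments produce a quadratic function of $x_1$.

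Pushkin et al. leave two problems open. The first is to characterize what is learned on integer and real inputs. The second is their conjecture (Section 7.3) that the gap between the learned and the minimal degree becomes arbitrarily large as the degree of the activation increases.

### 1.1 Our Main Works

**The Limit on Non-Boolean Inputs.** On $\{\pm1\}^d$ all inputs have the same norm. On other alphabets the norm varies, and the model must spend parameters to cancel its dependence on the norm. We account for this cost by lifting an input to a pair consisting of its relevant coordinates and the empirical distribution of its entries. Theorem 1 shows that the model converges at rate $O(1/d)$ to a min-degree interpolator on the lifted space.

**The Sharp Degree Gap.** Theorem 2 proves the conjecture and determines the largest possible gap, which is $\lfloor(p-p_*)/2\rfloor$. In Example 1, the activation $(1+y)^p$ produces degree exactly $\lfloor p/2\rfloor$.

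**The Gap of a Typical Activation.** Theorem 3 gives the exact degree learned in Example 1 by almost every activation of degree $p$. This degree is asymptotic to $\sqrt p$.

Section 3 defines the learning problem, Section 4 states the theorems, and Section 5 computes explicit limits. The proofs are in the appendices.

### 1.2 Notations

We split $x\in\mathbb R^d$ as $(u,z)$, where $u\in\mathbb R^P$ and $P$ is fixed. We write $\tilde x=(x_0,x)$ and $\tilde u=(u_0,u)$, where the bias coordinate $x_0=u_0$ is set to $1$ when a model is evaluated. Let $s(x)=(1+|x|^2)/d$. The letter $G$ denotes a standard Gaussian, and $\mathrm{He}_k$ is the $k$-th monic Hermite polynomial. We use multi-index notation, with $0\in\mathbb N$. Constants in $O(\cdot)$ do not depend on $d$.

## 2. Related Work

**Min-degree bias.** Abbe et al. (2024) introduce degree profiles and prove the Boolean theorem. Pushkin et al. (2024) obtain minimal degree for complex features on roots of unity, and for polynomial activations with vanishing weight variance in fixed dimension. For real inputs at the standard scaling, they compute the quadratic case of Example 1, which has gap one. We know of no earlier general formula in this regime and no earlier proof of a larger gap. Chen et al. (2025) define degree profiles relative to a linearly independent set of functions and use them to describe several architectures on Boolean inputs. Definition 4 is a weighted version of their notion that allows linear dependencies.

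**Limits of kernel interpolation.** Polynomial limits of flat kernels in fixed dimension are well studied (Schaback, 2005; Barthelmé and Usevich, 2021) and are related to the least interpolation of de Boor and Ron (1990). As in that literature, we separate scales by degree. In our problem the dimension grows, and the irrelevant coordinates contribute new variables with their own degrees. We also use three classical tools: Hermite expansions of random features (Daniely et al., 2016), the Fischer inner product (Bargmann, 1961), and Appell polynomials (Avram and Taqqu, 1987).

## 3. Generalization on the Unseen over General Alphabets

We call an alphabet $A\subseteq\mathbb R$ *non-Boolean* if $y\mapsto y^2$ is not constant on $A$. This excludes only the subsets of $\{\pm a\}$.

**Definition 1** (Sparse Task). A task consists of a set $S\subseteq A^P$ and a function $h:S\to\mathbb R$ that is not identically zero. In dimension $d>P$, the seen domain is $S\times A^{d-P}$, and the label of $(u,z)$ is $h(u)$. The *minimal degree* $p_*$ is the least degree of a polynomial that agrees with $h$ on $S$.

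**Definition 2** (Random Feature Interpolator). Let $\sigma$ be measurable and polynomially bounded, and let $w\sim\mathcal N(0,I_{d+1}/d)$. Among the models
$$x\mapsto\mathbb E_w\big[a(w)\,\sigma(\langle w,\tilde x\rangle)\big],\qquad a\in L^2,$$
that fit the whole seen domain, let $f_d$ be the one with least $\|a\|_{L^2}$. We denote this least norm by $\|f_d\|$, and set $\|f_d\|=\infty$ if no model fits.

If $\sigma$ is a polynomial or $A$ is finite, $f_d$ is the infinite-width limit of the minimum-norm solutions reached by gradient descent from zero (Appendix A). This is the order of limits used by Abbe et al. and Pushkin et al.

We treat three settings together. Each has a set $L$ of moment orders.

| Setting | Activation | Non-Boolean alphabet | $L$ |
|---|---|---|---|
| (I) | polynomial of degree $p$ | arbitrary | $\{1,2,3,\dots\}$ |
| (II) | arbitrary | $A=-A$ | $\{2,4,6,\dots\}$ |
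| (III) | arbitrary | $A=\mathbb R$ | $\{2\}$ |

When several settings apply, any of them may be used. The activation enters through the functions
$$c_k(s)=\partial_y^k\,\mathbb E\,\sigma(y+\sqrt s\,G)\big|_{y=0},\qquad s>0.$$
They are real analytic, and the heat equation gives $c_{k+2}=2c_k'$. For polynomial $\sigma$ we have $c_k(s)=\mathbb E\,\sigma^{(k)}(\sqrt sG)$.

## 4. Main Results

### 4.1 Min-Degree Interpolation on the Lifted Space

Choose $a,a'\in A$ with $a^2\ne a'^2$, and define the signed measures
$$\theta=\frac{\delta_a-\delta_{a'}}{a^2-a'^2},\qquad \nu_x=\frac1d\Big(\theta+\sum_{i=1}^d\delta_{x_i}\Big).$$
Thus $\nu_x$ is the empirical distribution of $x$ with a correction for the bias coordinate. It has mass one and second moment $s(x)$. Put $\theta_{0,l}=\int y^l\,d\theta$, and $\theta_{i,l}=1$ for $i\ge1$.

**Definition 3** (Lifted Dictionary). Given moment variables $(\mu_l)_{l\in L}$, let $M(t)=1+\sum_{l\in L}\mu_lt^l/l!$. For $l\in L$, the cumulant $\kappa_l$ is the coefficient of $t^l/l!$ in $\log M(t)$. Define the Appell polynomials $W_\alpha$ by the formal series
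$$\sum_{\alpha\in\mathbb N^{P+1}}W_\alpha\frac{t^\alpha}{\alpha!}=\prod_{i=0}^P\exp\Big(t_iu_i-\sum_{l\in L}\theta_{i,l}\,\kappa_l\frac{t_i^l}{l!}\Big).\tag{1}$$
An index is a pair $\iota=(\alpha,j)$, where $j\in\mathbb N^L$ has finite support. Its *order*, *degree* and *weight* are
$$|\iota|=|\alpha|+\sum_l l\,j_l,\qquad \deg\iota=|\iota|-|j|,\qquad N_\iota=\alpha!\prod_l j_l!\,(l!)^{j_l}.$$
In setting (I) we keep only the indices of order at most $p$. The dictionary consists of the functions
$$\psi_\iota(u,\nu)=c_{|\iota|}(\mu_2)\,W_\alpha\,\kappa^j,$$
evaluated at $u_0=1$ and $\mu_l=\int y^l\,d\nu$.

In each setting there are finitely many indices of each degree. In setting (III) the dictionary depends on $\nu$ only through $s=\mu_2$, and it takes the simple form
$$\psi_{\alpha,j}(u,s)=s^jc_{|\alpha|+2j}(s)\prod_{i=0}^Ps^{\alpha_i/2}\,\mathrm{He}_{\alpha_i}(u_i/\sqrt s),$$
with degree $|\alpha|+j$ and weight $\alpha!\,j!\,2^j$.

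Let $\mathcal P(A)$ be the set of finitely supported probability measures on $A$ other than $\delta_0$.

**Definition 4** (Lifted Min-Degree Interpolator). For a finitely supported vector $b$, put
$$g_b=\sum_\iota b_\iota\psi_\iota,\qquad \mathrm{DegP}_k(b)=\sum_{\deg\iota=k}N_\iota b_\iota^2.$$
The degree of $b$ is the largest degree in its support. We call $b$ a *lifted interpolator* if $g_b(u,\nu)=h(u)$ on $S\times\mathcal P(A)$. Two degree profiles are compared at the largest $k$ where they differ. If a lifted interpolator exists, let $b^*$ be the one with least profile. We write $g^*=g_{b^*}$ and call $D=\deg b^*$ the *lifted degree*.

The minimizer exists and is unique. Starting at the least feasible degree and moving downward, each step minimizes a positive definite quadratic form on a finite-dimensional affine space.

A sequence of inputs $x^{(d)}\in\mathbb R^d$ is *regular* if $u^{(d)}$ is bounded, $s(x^{(d)})$ is bounded away from zero, and $d^{-1}\sum_i|x_i^{(d)}|^l$ is bounded for each $l$. The inputs may be unseen. Independent samples from a law other than $\delta_0$ with all moments finite are almost surely regular.

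**Theorem 1.** *Consider a sparse task in setting (I), (II) or (III).*

*(a) If a lifted interpolator exists, then $f_d$ exists for all $d>P$, and along every regular sequence*
$$f_d(x)=g^*(u,\nu_x)+O(1/d).$$
*Moreover, $\|f_d\|^2=d^D\big(\mathrm{DegP}_D(b^*)+O(1/d)\big)$.*

*(b) Otherwise, $\|f_d\|/d^C\to\infty$ for every $C$. In setting (I), no model fits the data once $d$ is large.*

For polynomial activations, Theorem 1 therefore covers every task that the model can interpolate in high dimension. On standard Gaussian test inputs in setting (III), we have $s(x)\to1$, so the learned function converges to the polynomial $g^*(u,1)$.

### 4.2 The Sharp Degree Gap

The next theorem uses the assumption on activations made by Pushkin et al. (2024).

**Theorem 2.** *Let $\sigma$ be a polynomial of degree $p$ whose coefficients are all nonzero.*

*(a) Every task with $p_*\le p$ on a non-Boolean alphabet has a lifted interpolator, and*
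$$\deg_u g^*\le D\le\Big\lfloor\frac{p+p_*}{2}\Big\rfloor.$$
*If $A=\{0,1\}$, then $D=p_*$.*

*(b) Let $A=\mathbb R$, $\sigma(y)=(1+y)^p$, $S=\{1\}\times\mathbb R$ and $h(u)=u_2^k$, where $0\le k\le p$. Then $p_*=k$, and $g^*(\cdot,s)$ has degree exactly $\lfloor(p+k)/2\rfloor$ for every $s>0$.*

The case $k=0$ is the task of Example 1. Its gap is $\lfloor p/2\rfloor$, which proves the conjecture.

**Remark 1.** Part (b) and Theorem 3 below also apply to finite alphabets that contain $1$ and have more than $p$ letters. Every model is a polynomial of degree at most $p$, so fitting these targets on $\{1\}\times A^{d-1}$ is equivalent to fitting them on $\{1\}\times\mathbb R^{d-1}$.

### 4.3 The Gap of a Typical Activation

Pushkin et al. also suggest, from experiments, that the failure in Example 1 is typical of polynomial activations. We confirm this and find the exact degree.

**Theorem 3.** *Let $A=\mathbb R$, $P=1$, $S=\{1\}$, $h=1$ and $p\ge2$. For Lebesgue-almost every polynomial $\sigma$ of degree $p$, the limit $g^*(\cdot,1)$ has degree exactly*
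$$D_p=\min\Big\{k:\binom{k+2}{2}>\lfloor p/2\rfloor\Big\}=\sqrt p+O(1).$$

## 5. Further Implications

Both subsections concern the task of Example 1, with $u=x_1$.

### 5.1 Dependence on Irrelevant Coordinates

**Corollary 1.** *For $\sigma(y)=(1+y)^4$,*
$$g^*(u,s)=1+\frac{30(1+s)(u^2-1)+(56-12s)(u-1)}{125}.$$

On Gaussian test inputs, the quadratic observed in Example 1 thus has limit $(21+44u+60u^2)/125$. The formula also shows an effect that is absent in the Boolean case. The model ignores $z$ on the entire seen domain, yet its unseen predictions depend on $|z|^2/d$.

### 5.2 Standard Activations

**Corollary 2.** *For each activation below, $g^*=1+\lambda(u-1)$ with the stated $\lambda$.*

| $\sigma$ | $(1+y)^2$ | ReLU | $\mathrm{ReLU}-1$ | sigmoid | softplus |
|---|---|---|---|---|---|
| Limit $\lambda$ | $2/5$ | $1/2$ | $1/4$ | $0$ | $1/2$ |
| Measured by Pushkin et al. | 0.374 | 0.431 | 0.217 | 0.007 | 0.208 |

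The first column recovers their Example 5.3. The sigmoid, which they found to be exceptional, has constant $c_0$ and hence no norm dependence to cancel. The measurements use $d=15$ and $1024$ features, so they need not equal the limit. For softplus they are far from it.

## 6. Conclusion and Discussion

Random feature models on non-Boolean inputs minimize a degree profile over a dictionary that includes the empirical cumulants of the input. For polynomial activations, this determines the limit on every interpolable sparse task and gives the sharp degree gap.

Our results concern exact interpolation. For non-polynomial activations, Theorem 1 identifies the limit only when the interpolation norm is polynomial in $d$, and this can be restrictive. For ReLU on real inputs it holds exactly when $h$ is affine on $S$ (Appendix B.5). We do not determine the remaining non-polynomial limits or the effect of early stopping.

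## Appendix A. Background on Random Features

**Polynomial Coordinates.** The Fischer inner product of two polynomials in $\tilde x$ is $[F,F']=(F(\partial)F')(0)$. It is invariant under orthogonal changes of variables. Distinct monomials are orthogonal, and $[\tilde x^\alpha,\tilde x^\alpha]=\alpha!$.

The Hermite expansion of a feature is
$$\sigma(\langle w,\tilde x\rangle)=\sum_{\alpha\in\mathbb N^{d+1}}\frac{c_{|\alpha|}(s(x))\,\tilde x^\alpha}{\alpha!\,d^{|\alpha|/2}}\,\mathrm{He}_\alpha(\sqrt d\,w).$$
Identify $a=\sum_\alpha F_\alpha d^{|\alpha|/2}\mathrm{He}_\alpha(\sqrt d\,w)$ with the series $F=\sum_\alpha F_\alpha\tilde x^\alpha$, and let $F_k$ be its homogeneous part of degree $k$. The model and the $L^2$ inner product become
$$f_F(x)=\sum_kc_k(s(x))F_k(1,x),\qquad\langle F,F'\rangle_d=\sum_kd^k[F_k,F_k'].\tag{2}$$
Evaluation at $x$ is represented by the series
$$\Phi_x=\sum_k\frac{c_k(s(x))}{k!\,d^k}\,\langle\tilde x,\cdot\rangle^k.$$
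The interpolating series form a closed affine subspace. When it is nonempty, it has a unique element of least norm. That element is orthogonal to every series whose model vanishes on the seen domain.

**Symmetry.** Let $\Gamma$ act on $z$ by permutations in (I), by signed permutations in (II), and by orthogonal maps in (III). It preserves the task, $s(x)$ and the norm, so the least-norm interpolator is $\Gamma$-invariant. By classical invariant theory, the $\Gamma$-invariant polynomials are generated by $\tilde u$ and the power sums $\sum_{i>P}x_i^l$ with $l\in L$.

**Finite Width.** Suppose that $f_d$ exists and that $\sigma$ is a polynomial or $A$ is finite. The features restricted to the seen domain span a finite-dimensional space, so interpolation reduces to finitely many points. On these points, the empirical kernel matrix converges almost surely to the population matrix, and its range lies in the population range. The ranges are therefore eventually equal, and the pseudoinverses converge. Hence the finite-width minimum-norm interpolator converges to $f_d$ almost surely at each input.

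## Appendix B. Proofs

Write $\Psi_\iota=W_\alpha\kappa^j$ and $e_\iota=\tilde u^\alpha\mu^j$. Both belong to the ring $R=\mathbb R[\tilde u,(\mu_l)_{l\in L}]$. If $u_i$ has order one and $\mu_l$ has order $l$, both are homogeneous of order $|\iota|$.

Every term of $\kappa_l-\mu_l$ contains at least two moment factors, and every term of $W_\alpha-\tilde u^\alpha$ contains at least one. Therefore
$$\Psi_\iota-e_\iota\in\operatorname{span}\{e_{\iota'}:|\iota'|=|\iota|,\ \deg\iota'<\deg\iota\}.\tag{3}$$
Put $\varphi_\iota=c_{|\iota|}(\mu_2)\,e_\iota|_{u_0=1}$. By (3), the $\varphi_\iota$ and the $\psi_\iota$ of degree at most $k$ have the same span, and $\psi_\iota=\varphi_\iota$ modulo elements of lower degree.

Call $v$ *null* if $g_v=0$ on $S\times\mathcal P(A)$, and write $(b,v)_k=\sum_{\deg\iota=k}N_\iota b_\iota v_\iota$. Adding a multiple of a null vector of degree at most $k$ to $b^*$ does not change the profile above degree $k$. Minimality therefore gives
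$$(b^*,v)_k=0\quad\text{for every null }v\text{ of degree at most }k.\tag{4}$$

### B.1 Proof for Theorem 1

For $Q\in R$, let $Q^{[d]}$ be the polynomial in $\tilde x$ obtained by substituting
$$u_i=x_i\quad(0\le i\le P),\qquad\mu_l=\frac1d\sum_{i=0}^d\theta_{i,l}x_i^l.$$
Put $F_b=\sum_\iota b_\iota\Psi_\iota^{[d]}$. Since $\Psi_\iota^{[d]}$ is homogeneous of degree $|\iota|$, equation (2) gives the exact identity
$$f_{F_b}(x)=g_b(u,\nu_x)\qquad(x\in\mathbb R^d).\tag{5}$$

The main step is the following estimate. Its scale is set by the smaller of the two degrees, which lets us identify the lower-degree coefficients of the limit as well as the leading ones.

**Lemma 1.** *For fixed indices $\iota=(\alpha,j)$ and $\iota'=(\alpha',j')$,*
$$\langle\Psi_\iota^{[d]},\Psi_{\iota'}^{[d]}\rangle_d=d^{\min(\deg\iota,\deg\iota')}\big(N_\iota\mathbf 1_{\iota=\iota'}+O(1/d)\big).$$

*Proof.* Under $[\cdot,\cdot]$, multiplication by $x_i$ has adjoint $\partial_i$. Multiplication by $\mu_l^{[d]}$ has adjoint $d^{-1}\sum_{i=0}^d\theta_{i,l}\partial_i^l$. We compute these operators on $R$ to leading order. Write $\equiv$ for equality up to a finite sum $\sum_{r\ge1}d^{-r}Q_r^{[d]}$, where the $Q_r\in R$ do not depend on $d$.

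For $i\le P$, the chain rule gives $\partial_iQ^{[d]}\equiv(\partial_{u_i}Q)^{[d]}$. For $i>P$ and $l\in L$, it gives
$$\partial_i^lQ^{[d]}=\frac1d\sum_{m\in L,\ m\ge l}\frac{m!}{(m-l)!}\,x_i^{m-l}(\partial_{\mu_m}Q)^{[d]}+\cdots.$$
Each omitted term is a constant multiple of
$$d^{-r}x_i^{m_1+\dots+m_r-l}(\partial_{\mu_{m_1}}\cdots\partial_{\mu_{m_r}}Q)^{[d]},\qquad 2\le r\le l.$$
In all three settings, every exponent $e$ of $x_i$ that occurs lies in $L\cup\{0\}$. For such $e$ we have $d^{-1}\sum_{i>P}x_i^e\equiv\mu_e^{[d]}$, where $\mu_0=1$. Summing over $i$ yields
$$\sum_{i=0}^d\theta_{i,l}\partial_i^lQ^{[d]}\equiv(\mathcal D_lQ)^{[d]},$$
where
$$\mathcal D_l=\sum_{i=0}^P\theta_{i,l}\partial_{u_i}^l+T_l,\qquad T_l=\sum_{m\in L,\ m\ge l}\frac{m!}{(m-l)!}\,\mu_{m-l}\,\partial_{\mu_m}.$$

In settings (I) and (II), the derivation $T_l$ satisfies $T_lM(t)=t^lM(t)$. Hence $T_l\log M(t)=t^l$, which says that $T_l=l!\,\partial_{\kappa_l}$. In setting (III) the same holds directly, since $T_2=2\partial_{\mu_2}$ and $\kappa_2=\mu_2$.

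It follows that $\mathcal D_l$ annihilates the right side of (1). Thus $\mathcal D_lW_\alpha=0$, and
$$\mathcal D_l(W_\alpha\kappa^j)=l!\,W_\alpha\,\partial_{\kappa_l}\kappa^j.$$
Moving the factors of $e_{\iota'}$ across the inner product one at a time, we obtain
$$[e_{\iota'}^{[d]},\Psi_\iota^{[d]}]=d^{-|j'|}\Big(\big(\partial_{\tilde u}^{\alpha'}\mathcal D^{j'}\Psi_\iota\big)(0)+O(1/d)\Big)=d^{-|j'|}\big(N_\iota\mathbf 1_{\iota=\iota'}+O(1/d)\big).\tag{6}$$
The last equality uses $W_\alpha=\tilde u^\alpha$ at $\kappa=0$.

If $|\iota|\ne|\iota'|$, the inner product in the lemma is zero. Otherwise, assume by symmetry that $|j'|\ge|j|$. By (3), $\Psi_{\iota'}-e_{\iota'}$ is a combination of monomials with at least $|j'|+1$ moment factors. By (6), they contribute $O(d^{-|j'|-1})$. So (6) remains true with $\Psi_{\iota'}$ in place of $e_{\iota'}$. Multiplying by $d^{|\iota|}$ proves the lemma. ∎

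**Lemma 2.** *If a finite linear combination of $h$ and the $\psi_\iota$ vanishes on $S\times\mathcal P(A)$, it vanishes at $(u,\nu_x)$ for every seen $x$. Also, for each $(u,\nu)\in S\times\mathcal P(A)$, there is a regular sequence of seen inputs $x=(u,z)$ along which all moments of $\nu_x$ converge to those of $\nu$.*

*Proof.* Let $A'\subseteq A$ be a finite set containing the entries of $x$ and the support of $\theta$. The signed measures on $A'$ with mass one and $\mu_2>0$ form a convex, relatively open set that contains $\nu_x$. For fixed $u$, the combination is analytic on this set. It vanishes on the nonempty open subset where all weights are positive, so it vanishes throughout.

For the second claim, choose the entries of $z$ from the support of $\nu$ with frequencies converging to the weights of $\nu$. ∎

**Lemma 3.** *In settings (II) and (III), fix $K$. For $\Gamma$-invariant $F$, put $F_{>K}=\sum_{k>K}F_k$. Along any regular sequence,*
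$$|f_{F_{>K}}(x)|=O\big(\|F\|_d\,d^{-(K+1)/4}\big).$$

*Proof.* Let $\gamma$ be uniform on $\Gamma$, let $s=s(x)$, and put
$$\rho=\frac{|\tilde u|^2+\langle z,\gamma z\rangle}{ds}\in[-1,1].$$
Invariance gives $f_{F_{>K}}(x)=\langle F,\mathbb E_\gamma(\Phi_{\gamma x})_{>K}\rangle_d$. Parseval's identity gives $\sum_kc_k(s)^2s^k/k!=\mathbb E\,\sigma(\sqrt sG)^2$, so
$$\big\|\mathbb E_\gamma(\Phi_{\gamma x})_{>K}\big\|_d^2=\sum_{k>K}\frac{c_k(s)^2s^k}{k!}\,\mathbb E\rho^k\le\mathbb E\,\sigma(\sqrt sG)^2\cdot\mathbb E|\rho|^{K+1}.$$
The first factor is bounded along a regular sequence.

In (II), condition on the permutation and apply Khintchine's inequality to the signs. The $L^{K+1}$ norm of $\langle z,\gamma z\rangle$ is then $O\big((\sum_iz_i^4)^{1/2}\big)=O(\sqrt d)$. In (III), $\langle z,\gamma z\rangle$ is $|z|^2$ times a coordinate of a uniform unit vector, which gives the same bound. Hence $\mathbb E|\rho|^{K+1}=O(d^{-(K+1)/2})$, and Cauchy–Schwarz finishes the proof. ∎

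**Part (a).** By (5) and Lemma 2, $F_{b^*}$ fits the seen domain. So the least-norm interpolator $F$ exists, and Lemma 1 gives $\|F\|_d^2=O(d^D)$.

Take $K=p$ in setting (I), and $K=2D+3$ otherwise. Let $B$ be the finite-dimensional space of vectors supported on orders at most $K$. It contains $b^*$, because $|\iota|\le2\deg\iota$ in (II) and (III).

Since $F$ is invariant, Appendix A and (3) show that $\sum_{k\le K}F_k=F_b$ for some $b=b^{(d)}\in B$. The remaining terms contribute nothing to the model in (I), and they are bounded by Lemma 3 otherwise. Thus, along every regular sequence,
$$f_d(x)=g_b(u,\nu_x)+O(1/d).\tag{7}$$
It remains to show that $|b-b^*|=O(1/d)$.

Let $Z\subseteq B$ be the subspace of null vectors. Choose finitely many points $y_t\in S\times\mathcal P(A)$ such that $v\in B$ is null exactly when all $g_v(y_t)$ vanish. Choose a basis $(v_i)$ of $Z$ such that, for each $k$, its members of degree at most $k$ span all vectors in $Z$ of degree at most $k$. Define
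$$\mathcal Lv=\Big(\big(g_v(y_t)\big)_t,\ \big((v,v_i)_{\deg v_i}\big)_i\Big).$$

This map is injective on $B$. Indeed, suppose that $\mathcal Lv=0$ and that $v\ne0$ has degree $k$. Then $v$ is null, so $v=\sum_{\deg v_i\le k}\lambda_iv_i$. This gives the contradiction
$$0<(v,v)_k=\sum_{\deg v_i=k}\lambda_i(v,v_i)_k=0.$$

Use Lemma 2 to approximate each $y_t$ by lifts $(u,\nu_x)$ of seen inputs. Let $\mathcal L_d$ be $\mathcal L$ with these lifts in place of the $y_t$, so that $\mathcal L_d\to\mathcal L$. At these inputs both $f_d$ and $g^*$ equal the label exactly. By (7), the first block of $\mathcal L_d(b-b^*)$ is $O(1/d)$.

For the second block, (5) and Lemma 2 show that the model of $F_{v_i}$ vanishes on the seen domain. With $k=\deg v_i$, minimality of $F$ and Lemma 1 give
$$0=d^{-k}\langle F,F_{v_i}\rangle_d=d^{-k}\langle F_b,F_{v_i}\rangle_d=(b,v_i)_k+O(|b|/d).$$
Together with (4), this yields
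$$|\mathcal L_d(b-b^*)|=O\big((1+|b-b^*|)/d\big).$$
The least singular value of $\mathcal L_d$ is bounded away from zero for large $d$. Hence $|b-b^*|=O(1/d)$. Each $\psi_\iota$ is bounded along a regular sequence, so (7) gives the stated limit.

Finally, $F$ is orthogonal to $F-F_{b^*}$. By Lemma 1,
$$\|F\|_d^2=\langle F_b,F_{b^*}\rangle_d=d^D\big(\mathrm{DegP}_D(b^*)+O(1/d)\big).$$

**Part (b).** Suppose that along a subsequence $f_d$ exists and, in settings (II) and (III), that $\|f_d\|=O(d^C)$. Take $K=p$ in (I), and $K\ge\max(0,4C+3)$ otherwise. Then (7) holds along the subsequence, although $b$ need not be bounded.

Choose $\psi_{\iota_1},\dots,\psi_{\iota_r}$ that form a basis, on $S\times\mathcal P(A)$, for the span of the dictionary elements of order at most $K$. Since no lifted interpolator exists, $h,\psi_{\iota_1},\dots,\psi_{\iota_r}$ are linearly independent there. Their evaluation matrix at some $r+1$ points is therefore invertible.

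Approximate these points by lifts of seen inputs. The resulting evaluation matrices $E_d$ converge to an invertible matrix. By Lemma 2, $g_b$ agrees at all these lifts with a single combination $\sum_i\lambda_i^{(d)}\psi_{\iota_i}$. Equation (7) then gives $E_d(1,-\lambda^{(d)})^\top\to0$. This is impossible, since the vectors have norm at least one. ∎

### B.2 Proof for Theorem 2

**Part (a).** The degree of $\psi_\iota$ in $u$ is at most $|\alpha|\le\deg\iota$. Hence $\deg_ug^*\le D$ and $p_*\le D$ whenever $b^*$ exists.

For $k\le p$, the polynomial $c_k$ has degree at most $J=\lfloor(p-k)/2\rfloor$. Taylor expansion about $s$, together with $c_k^{(j)}=2^{-j}c_{k+2j}$, gives
$$0\ne\sigma^{(k)}(0)=c_k(0)=\sum_{j=0}^J\frac{(-1/2)^j}{j!}\,s^jc_{k+2j}(s).$$
Multiply by a monomial $u^\alpha$ of degree $k$ and set $s=\mu_2$. This expresses $u^\alpha$ through functions $\varphi_\iota$ of order at most $p$ and degree at most $k+J=\lfloor(p+k)/2\rfloor$. Applying this to each monomial of a polynomial interpolator of degree $p_*$ proves the bound.

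If $A=\{0,1\}$, then $\mu_1=\mu_2=s$ on $\mathcal P(A)$. For $0\le j\le p-k$, the function $u^\alpha\mu_1^jc_{k+j}(\mu_2)$ is a $\varphi_\iota$ of degree $k$. The polynomials $s^jc_{k+j}(s)$ have degree at most $p-k$ and lowest term $\sigma^{(k+j)}(0)s^j\ne0$. They therefore form a basis of the polynomials of degree at most $p-k$, and their span contains $1$. So $u^\alpha$ has a representation of degree at most $k$, and $D\le p_*$.

**Part (b).** We use setting (III). The activation satisfies $(1+y)\sigma^{(a+1)}=(p-a)\sigma^{(a)}$ for all $a\ge0$. Gaussian integration by parts gives
$$s\,c_{a+2}=(p-a)c_a-c_{a+1}.$$
By induction on $j$, it follows that $s^jc_{a+2j}\in\operatorname{span}\{c_a,\dots,c_{a+j}\}$.

On $S$ we have $\varphi_{\alpha,j}=u_2^{\alpha_2}s^jc_{|\alpha|+2j}(s)$. Expand $g^*$ in these functions and compare the coefficients of $u_2^k$ in $g^*=h$. This gives numbers $\gamma_a$ with
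$$1=\sum_{a=k}^D\gamma_ac_a(s)\qquad(s>0).\tag{8}$$

We first show that $D\ge\lfloor(p+k)/2\rfloor$. We may assume $D<p$. The polynomial $Q=\sum_{a=k}^D\gamma_a\sigma^{(a)}$ has degree at most $p-k$ and a zero of order at least $p-D$ at $-1$. By (8), $\mathbb EQ(\sqrt sG)=1$ for all $s$, so the even part of $Q$ is $1$. Thus $Q'$ is even. It is nonzero because $Q(0)=1$ and $Q(-1)=0$.

Consequently, $Q'$ has zeros of order at least $p-D-1$ at both $1$ and $-1$, and
$$2(p-D-1)\le p-k-1.$$
This is the desired bound. With part (a), we get $D=\lfloor(p+k)/2\rfloor$.

It remains to show that degree $D$ is attained in $u$. By (8), on $S$ we have
$$h=\sum_{a=k}^D\gamma_au_1^{a-k}u_2^k\,c_a(s).$$
By (3), this defines a lifted interpolator $b'$ of degree at most $D$. Its degree-$D$ part is the single coefficient $\gamma_D$ at $\iota_0=((0,D-k,k),0)$. Applying (4) to $b^*-b'$ gives
$$N_{\iota_0}\gamma_D\,b^*_{\iota_0}=\mathrm{DegP}_D(b^*)>0.$$
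Among the dictionary elements of degree at most $D$, only $\psi_{\iota_0}$ contains the monomial $u_1^{D-k}u_2^k$. Its coefficient in $g^*$ is therefore $b^*_{\iota_0}c_D(s)$. This is nonzero, since $c_D(s)>0$ for $s>0$. ∎

### B.3 Proof for Theorem 3

We use setting (III). Put $m=\lfloor p/2\rfloor$, $k=D_p\ge1$, and $\beta_i=\sigma^{(i)}(0)$, so that $\beta_i=0$ for $i>p$. Represent polynomials in $s$ in the basis $s^n/(2^nn!)$, $0\le n\le m$. The constant $1$ becomes the unit vector $\mathbf e_0$. At $u=1$, the function $\varphi_{\alpha,j}$ with $|\alpha|=a$ equals $s^jc_{a+2j}(s)$, which becomes the column
$$v_{a,j}=\big(2^j\,n(n-1)\cdots(n-j+1)\,\beta_{a+2n}\big)_{0\le n\le m}.$$

**Lemma 4.** *Let $r_0,\dots,r_e$ be positive integers with sum $q\le m+1$. The minor formed by the last $q$ rows and the columns $v_{a,j}$, for $0\le a\le e$ and $0\le j<r_a$, is a nonzero polynomial in $\beta_0,\dots,\beta_p$.*

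*Proof.* Apply Laplace expansion to the groups of columns with equal $a$. The terms correspond to assignments $n\mapsto a(n)$ that give $r_a$ rows to group $a$. Each term is $\prod_n\beta_{2n+a(n)}$ times a nonzero multiple of a product of Vandermonde determinants.

The monomial of a term determines $\sum_n(2n+a(n))^2$. Since $\sum_nn^2$ and $\sum_na(n)^2$ are fixed, it determines $\sum_nn\,a(n)$. By the rearrangement inequality, this last sum is uniquely minimized by the nonincreasing assignment. The monomial of that assignment therefore does not cancel.

Every group is nonempty, so this assignment satisfies $a(n)\le m-n$. Hence $2n+a(n)\le2m\le p$, and the monomial is not identically zero. ∎

Call $v_{a,j}$ *low* if $a+j<k$. By the definition of $k$, there are $\binom{k+1}2=m+1-r$ low columns, where $1\le r\le k+1$.

For an $r$-element set $I\subseteq\{0,\dots,k\}$, let $\Delta_I$ be the determinant of the low columns followed by $v_{a,k-a}$, $a\in I$. If $k\in I$, let $\Delta'_I$ be the same determinant with $\mathbf e_0$ in place of $v_{k,0}$. Up to sign, $\Delta'_I$ is the minor of the other $m$ columns on rows $1,\dots,m$. By Lemma 4, both $\Delta_I$ and $\Delta_I'$ are nonzero polynomials when $k\in I$. Define
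$$\omega_a=\sum_{|\alpha|=a}\frac1{N_{(\alpha,k-a)}},\qquad\omega_I=\prod_{a\in I}\omega_a,\qquad H(\beta)=\sum_{I\ni k}\omega_I\Delta_I\Delta_I'.$$

Under the substitution $\beta_i\mapsto t^i\beta_i$, the product $\Delta_I\Delta'_I$ is multiplied by $t^{c+2\sum_{a\in I}a}$, where $c$ does not depend on $I$. Among the sets containing $k$, this exponent is uniquely minimized by $I_0=\{0,\dots,r-2\}\cup\{k\}$. Thus $H$ is a nonzero polynomial. Also, $c_k(1)$ is a nonzero linear form in $\beta$, since $k\le p$. So for almost every $\beta$,
$$\Delta_{I_0}\,\Delta'_{I_0}\,H(\beta)\,c_k(1)\ne0.$$
Fix such a $\beta$.

Since $\Delta'_{I_0}\ne0$, the low columns are independent and their span does not contain $\mathbf e_0$. Since $\Delta_{I_0}\neq0$, the columns of degree at most $k$ span $\mathbb R^{m+1}$. The lifted degree is therefore $k$.

Pass to the $r$-dimensional quotient by the low columns and fix a basis of it. Let $C$ be the matrix whose columns are the images of $v_{a,k-a}$, $0\le a\le k$, and let $\bar e$ be the image of $\mathbf e_0$. The constraint on the degree-$k$ coefficients is
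$$Cy=\bar e,\qquad y_a=\sum_{|\alpha|=a}b_{(\alpha,k-a)}.$$
For given $y$, Cauchy–Schwarz shows that $\mathrm{DegP}_k$ is minimized by $b_{(\alpha,k-a)}=y_a/(\omega_aN_{(\alpha,k-a)})$, with value $\sum_ay_a^2/\omega_a$. With $\Omega=\operatorname{diag}(\omega_a)$, the optimal $y$ is therefore
$$y=\Omega C^\top(C\Omega C^\top)^{-1}\bar e.$$

We evaluate $y_k$ by a classical determinant formula for least squares. Let $C_t$ be $C$ with $t\bar e$ added to its last column. The matrix determinant lemma gives
$$\det(C_t\Omega C^\top)=\det(C\Omega C^\top)(1+ty_k).$$
Expand both determinants by Cauchy–Binet. Minors in the quotient equal the corresponding full determinants up to one common nonzero factor. Comparing the coefficients of $t$ gives
$$y_k=\frac{H(\beta)}{\sum_I\omega_I\Delta_I^2}\ne0.$$
Hence $b^*_{((0,k),0)}\ne0$. The coefficient of $u^k$ in $g^*(u,1)$ is $b^*_{((0,k),0)}c_k(1)\neq0$, and no higher power occurs. ∎

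### B.4 Proof for Corollary 1

Here $c_0=1+6s+3s^2$, $c_1=4+12s$, $c_2=12+12s$, and $c_3=c_4=24$.

The only dictionary element of degree zero is $c_0$. Those of degree one are $c_1,\ uc_1,\ sc_2$, with weights $1,1,2$. Since $sc_2=4c_0-c_1$, these four elements span $\operatorname{span}\{c_0,c_1\}$ at $u=1$. Among quadratics in $s$, this is the kernel of the functional defined by
$$\Lambda(1)=3,\qquad\Lambda(s)=-1,\qquad\Lambda(s^2)=1.$$

The elements of degree two are
$$(1-s)c_2,\quad uc_2,\quad(u^2-s)c_2,\quad sc_3,\quad usc_3,\quad s^2c_4.$$
Their weights are $2,1,2,2,2,8$, and at $u=1$ their values under $\Lambda$ are $24\,(1,1,1,-1,-1,1)$. Minimizing $\mathrm{DegP}_2$ subject to total value $\Lambda(1)=3$ gives the coefficients
$$\tfrac1{25}\big(\tfrac12,\ 1,\ \tfrac12,\ -\tfrac12,\ -\tfrac12,\ \tfrac18\big).$$

The remainder to be fitted at $u=1$ is $(3c_0-c_1/2)/25$. So the degree-one coefficients $(a_0,a_1,b)$ minimize $a_0^2+a_1^2+2b^2$ subject to $a_0+a_1-b=-1/50$. This gives $a_1=-1/125$. Computing $g^*(u,s)-g^*(1,s)$ yields the formula. ∎

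### B.5 Proof for Corollary 2

For the sigmoid, $c_0=1/2$. Hence $D=0$ and $g^*=1$.

In the other cases $c_0$ is nonconstant and $c_1$ is constant. We minimize $a_0^2+a_1^2+2b^2$ subject to
$$(a_0+a_1)c_1+b\,sc_2\in1+\operatorname{span}\{c_0\}.$$
The constraint is feasible in each case below, so $D=1$ and $\lambda=a_1c_1$.

- For $(1+y)^2$, we have $c_0=1+s$, $c_1=2$ and $sc_2=2s$. The constraint is $2a_0+2a_1-2b=1$, so $a_1=1/5$.
- For ReLU, we have $c_0=sc_2=\sqrt{s/(2\pi)}$ and $c_1=1/2$. The constraint is $a_0+a_1=2$, so $a_1=1$.
- For $\mathrm{ReLU}-1$, we have $sc_2=c_0+1$ and $c_1=1/2$. The constraint is $(a_0+a_1)/2+b=1$, so $a_1=1/2$.
- For softplus, we have $c_1=1/2$. As $s\to0$, $c_0=\log2+s/8-s^2/64+O(s^3)$ and $sc_2=s/4-s^2/16+O(s^3)$. Thus $1,c_0,sc_2$ are linearly independent. This forces $b=0$ and $a_0+a_1=2$, so $a_1=1$. ∎

Finally, we verify the statement about ReLU in Section 6. Here $c_k=0$ for odd $k\ge3$, and $c_{2i}$ is a multiple of $s^{1/2-i}$. The dictionary elements of order one span the affine functions of $u$, and every other nonzero element contains only half-integer powers of $s$. Comparing powers of $s$ shows that a lifted interpolator exists exactly when $h$ is affine on $S$.
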